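\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\KL{\mathrm{KL}}
\def\Hel{\mathrm{Hel}}
\allowdisplaybreaks

\begin{document}

\title{Decision-making with near ties:\\ optimal MLMC estimation of EVPPI without a margin condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Giles and Goda proved that the expected value of partial perfect information (EVPPI) can be estimated with root-mean-square error $\eps$ at cost $O(\eps^{-2})$, provided the payoffs have moments of all orders and near ties between the best decisions are rare. We obtain this cost under much weaker hypotheses. Let $\tau_j$ be the mean square error with which the payoff differences can be approximated by functions of rank $2^j$, on the event that the two best decisions are within $2^{-j}$ of each other. Assuming only one moment of order $p>2$, we construct a Multilevel Monte Carlo (MLMC) estimator with expected cost $O\big(\eps^{-2}(1+\sum_{j\le\log_2(1/\eps)}\tau_j)\big)$. It needs no knowledge of the $\tau_j$ or of any low-rank approximation. The sum stays bounded under the assumptions of Giles and Goda. However frequent ties may be, it also stays bounded under arbitrarily weak H\"older or Sobolev regularity in either one of the two inputs. A matching lower bound shows that, for every prescribed decay of the $\tau_j$, no algorithm has a smaller order of worst-case cost.
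\end{abstract}

\section{Introduction}

A health authority considering a clinical trial, or an operator considering an appraisal well, needs to know what the resulting information is worth. In the usual formulation a decision $d$ is chosen from a finite set $D=\{1,\dots,|D|\}$, $|D|\ge2$, and earns the payoff $f_d(X,Y)$. Here $X$ collects the uncertain quantities which the study would reveal, and $Y$, independent of $X$, those which it would not. Writing $F_d(x)=\EE[f_d(x,Y)]$, the value of the study is
\[
\mathrm{EVPPI}=\EE\Big[\max_d F_d(X)\Big]-\max_d\EE[f_d(X,Y)].
\]
Ordinary Monte Carlo sampling estimates the second term with root-mean-square error $\eps$ at cost $O(\eps^{-2})$. The difficulty lies in the first term, a nested expectation, and it comes from those $x$ at which the gap
\[
\Gamma(x)=\text{largest minus second largest of }F_1(x),\dots,F_{|D|}(x)
\]
is small or zero.

\citet{gg19} introduced an antithetic MLMC estimator whose cost is $O(\eps^{-2}|\log\eps|^2)$ for square-integrable payoffs. Their main result, Theorem~3, reduces this to $O(\eps^{-2})$ under three assumptions. The first is that all moments of the payoffs are finite. The other two are geometric, and together they imply the \emph{margin condition}
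\begin{equation}\label{eq:margin}
\PP(\Gamma(X)\le u)=O(u),\qquad u\to0.
\end{equation}
A related result is due to \citet{bhr15}. For two decisions, \citet[Proposition~2.3]{hs23} show that \eqref{eq:margin} and one moment of order $p>2$ are enough. Under sufficiently strong smoothness assumptions, kernel quadrature and quasi-Monte Carlo methods can be faster still \citep{cnb25,bcekt24}.

Without a margin condition, recent work has studied algorithms which draw fresh inner samples for each outer sample, possibly adaptively. \citet{d26a,d26b} gives matching upper and lower bounds for outer functions with a kink; we rely here on the account in \citet{n27}, which goes on to treat differentiable convex penalties. In that sampling model the worst-case cost of a kink exceeds $\eps^{-2}$ by a logarithmic factor.

The purpose of this paper is to determine when that factor is really present in the EVPPI problem. Since $X$ and $Y$ are independent, one sample of $Y$ can be paired with many samples of $X$, so that work done for one outer sample can help with another. Throughout, $g$ denotes one of the differences $f_{d'}-f_d$ with $d<d'$. A function has \emph{rank at most $n$} if it is of the form $\sum_{i=1}^n\varphi_i(x)\psi_i(y)$ with square-integrable factors. For $j\ge0$ we define the non-increasing sequence
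\begin{equation}\label{eq:tau}
\tau_j=\max_g\ \inf_{\operatorname{rank}G\le2^j}\ \EE\Big[\big(g(X,Y)-G(X,Y)\big)^2\,\one\{\Gamma(X)\le2^{-j}\}\Big].
\end{equation}
We show that the complexity of EVPPI estimation is of order
\begin{equation}\label{eq:cost}
\eps^{-2}\Big(1+\sum_{0\le j\le\log_2(1/\eps)}\tau_j\Big).
\end{equation}
This is an upper bound for every model with a moment of order $p>2$ (Theorem~\ref{thm:main}), and a worst-case lower bound for every prescribed decay of the $\tau_j$ (Theorem~\ref{thm:lower}). The $O(\eps^{-2})$ complexity of \citet{gg19} is recovered by taking $G=0$ in \eqref{eq:tau}. Other choices of $G$ give the same complexity with no restriction on ties.

Several ingredients of the estimator have been used before. Control variates built from evaluations at other parameter values are due to \citet{bav08} and \citet{bl10}. \citet{ds14} apply MLMC to a hierarchy of stopping rules, with inner samples spent only where two rules disagree. Adaptive inner sampling was developed by \citet{bdm11} and \citet{gh19}, and \citet{lv21} use an asymmetric sequential test similar to ours. The new points are the condition \eqref{eq:tau}, a way of learning the control variates whose whole cost fits within \eqref{eq:cost}, and the sharp dependence on the $\tau_j$.

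Section~\ref{sec:method} constructs the estimator and Section~\ref{sec:analysis} analyses it. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:examples} gives examples.

\section{MLMC method}\label{sec:method}

\subsection{Basic MLMC theory}

Drawing a sample of $X$ or $Y$, evaluating the payoffs at a pair $(x,y)$, and performing an arithmetic operation each have unit cost. The inputs may take values in arbitrary measurable spaces.

We use the telescoping construction of \citet{giles08}, conditionally on some preliminary random data $\mathcal P$. Let $P$ be independent of $\mathcal P$, and let $P_0,\dots,P_L$ be approximations to $P$ which may depend on $\mathcal P$. Put $P_{-1}=0$, and suppose that $Z_\ell$ has expected cost $C_\ell$ and satisfies $\EE[Z_\ell\,|\,\mathcal P]=\EE[P_\ell-P_{\ell-1}\,|\,\mathcal P]$. Using copies which are independent given $\mathcal P$, set
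\[
\hat Z=\sum_{\ell=0}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}Z_\ell^{(i)},\qquad N_\ell=2^{L-\ell}.
\]
Splitting the error into conditional bias and conditional variance gives
\begin{equation}\label{eq:mse}
\EE\big[(\hat Z-\EE[P])^2\big]\le\EE\big[(P-P_L)^2\big]+2^{-L}\sum_{\ell=0}^L2^\ell\,\EE[Z_\ell^2].
\end{equation}
The expected cost is $2^L\sum_\ell2^{-\ell}C_\ell$, plus the cost of $\mathcal P$. We shall bound these two sums over $\ell$ directly, since their terms need not decay geometrically.

\subsection{MLMC estimator for EVPPI}

Let $P=\max_dF_d(X)$. On each level we construct a decision rule $x\mapsto d_\ell(x)$ from $\mathcal P$, and put $P_\ell=F_{d_\ell(X)}(X)$. With fresh samples of $X$ and $Y$, define $Z_0=f_{d_0(X)}(X,Y)$ and
\[
Z_\ell=2^{-\ell}\sum_{i=1}^{2^\ell}\Big(f_{d_\ell(X)}(X,Y^{(i)})-f_{d_{\ell-1}(X)}(X,Y^{(i)})\Big),\qquad\ell\ge1.
\]
When the two rules agree, $Z_\ell=0$ and these inner samples are not drawn. The estimator of EVPPI is $\hat Z-\max_d\bar f_d$, where $\bar f_d$ is an average of $f_d$ over $2^L$ independent pairs $(X,Y)$.

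It remains to define the rules. On level $\ell$ we use the parameters
\[
j=1+\min(\ell,L-\ell),\quad t=2^{-\ell/2},\quad b=\lceil j^{1/3}\rceil,\quad\theta=2^bt,
\]
\[
k=\lceil2^{j/4}\rceil,\quad B=k^{1/12},\quad\eta=k^{-11/12},
\]
adding a subscript $\ell$ when necessary. Let $\tilde g=\max(-B,\min(g,B))$, and write $g_x=g(x,\cdot)$ and $\Delta(x)=\EE[g(x,Y)]$.

\paragraph{The pools.}
The data $\mathcal P$ consist of one \emph{pool} of samples for each level, all samples being independent. The pool on level $\ell$ contains samples $X_1,\dots,X_k$ of $X$, and the following samples of $Y$:
\begin{itemize}
\item a \emph{screening} group of size $\lceil2^\ell/j^2\rceil$;
\item a \emph{fitting} group $Y_1,\dots,Y_k$ and a \emph{variance} group of size $k$;
\item a \emph{reference} group of size $2^\ell k$;
\item $2b+1$ \emph{test blocks}, each of size $\lceil2^{\ell+8}k^{3/4}\rceil$.
\end{itemize}
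For each $g$ and $i$ we tabulate $\tilde g(X_i,y)$ at every $y$ in the pool, together with its average over the reference group and its partial sums along each test block. Since $b=O(k^{1/4})$, this costs $O(k^22^\ell)=O(2^{(L+\ell)/2})$. All the pools together therefore cost $O(2^L)$. This is the reason for making $j$ small on the finest levels.

\paragraph{Comparing two decisions.}
Given $x$ and $g=f_{d'}-f_d$, we define a verdict $V\in\{0,1\}$, where $V=1$ means that $d'$ is preferred.
\begin{enumerate}
\item Let $\hat\Delta_0$ be the average of $g_x$ over the screening group. If $|\hat\Delta_0|>\theta$, return $V=\one\{\hat\Delta_0>0\}$.
\item Starting from $h_0=0$, compute for $i=1,\dots,k$
\[
c_i=\eta\,\big(g_x(Y_i)-h_{i-1}(Y_i)\big)\,\tilde g(X_i,Y_i),\qquad h_i=h_{i-1}+c_i\,\tilde g(X_i,\cdot).
\]
The control variate is $h=h_k$, and the residual is $r=g_x-h$.
\item Let $v$ be $j^{-2}$ plus the average of $\min(r^2,k^{3/4})$ over the variance group. Put $n=\lceil2^{\ell+7}v\rceil$, which does not exceed the size of a test block.
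\item Let $\hat\Delta_i$ be the average of $r$ over the first $n$ samples of block $i$, plus the average of $h$ over the reference group. For $i=1,\dots,b$ in turn, compute the median $M_i$ of $\hat\Delta_1,\dots,\hat\Delta_{2i+1}$, and return $V=0$ as soon as $M_i\le t$. If all $b$ medians exceed $t$, return $V=1$.
\end{enumerate}
Blocks are evaluated only when they are needed. If $m$ blocks are used then, thanks to the tables, steps 2--4 cost $O(2^{j/2}+2^\ell vm)$.

\paragraph{The rule.}
Start with decision $1$ as the incumbent. For $d'=2,\dots,|D|$, replace the incumbent by $d'$ if the verdict for that pair is $1$. The last incumbent is $d_\ell(x)$. If one decision has a screening average which exceeds all the others by more than $\theta$, then it is the outcome whatever the remaining verdicts may be. In that case steps 2--4 are not carried out for any pair.

Note that $L$ is the only parameter of the estimator.

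\section{MLMC variance and cost analysis}\label{sec:analysis}

We use two assumptions, the second only for the last statement of the theorem.

\begin{assumption}\label{as:1}
There are $p\in(2,4]$ and $\Lambda<\infty$ such that $\EE[|f_d(X,Y)|^p]\le\Lambda$ for all $d$.\\
Comment: one moment above the second replaces moments of all orders. The restriction $p\le4$ loses no generality.
\end{assumption}

\begin{assumption}\label{as:2}
$\sum_{j\ge0}\tau_j<\infty$.\\
Comment: this follows from \eqref{eq:margin}, and also from several conditions which do not involve $\Gamma$ at all; see Proposition~\ref{prop:suff}.
\end{assumption}

In this section $C$ and $c$ are positive constants, varying from line to line, which depend only on $p$, $\Lambda$ and $|D|$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:1}, for every $L\ge0$,
\[
\EE\big[(P-P_L)^2\big]\le C2^{-L},\qquad
\sum_{\ell=0}^L2^\ell\,\EE[Z_\ell^2]\le C,\qquad
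\sum_{\ell=0}^L2^{-\ell}C_\ell\le C\Big(1+\sum_{j\le L/2}\tau_j\Big).
\]
Hence, for $0<\eps<1$, EVPPI can be estimated with root-mean-square error $\eps$ at an expected cost of at most $C$ times \eqref{eq:cost}. This cost is $o(\eps^{-2}|\log\eps|)$ for every fixed model, and it is $O(\eps^{-2})$ if Assumption~\ref{as:2} holds.
\end{theorem}

\noindent
\emph{Comment: the same bound applies to the quantity $\EE[\max_df_d(X,Y)]-\EE[P]$ estimated by \citet{gg19}, because its first term is an ordinary expectation.}

\medskip
The following informal picture may help in reading the proof.
\begin{itemize}
\item The verdict usually equals $\one\{\Delta>t_\ell\}$. For a given $x$ this changes at most once as $\ell$ increases, and at an exact tie it never changes. So $Z_\ell\ne0$ on only $O(1)$ levels on average.
\item Screening disposes of $x$ cheaply unless $\Gamma(x)$ is small. For the remaining $x$, the control variate reduces the mean cost of a block from $2^\ell$ to about $2^\ell\tau_{\lfloor cj\rfloor}$. The small constant $c$ changes $\sum_j\tau_j$ only by a constant factor.
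\item The test usually stops after three blocks, except on the few levels where $\Delta(x)$ lies between about $t_\ell$ and $\theta_\ell$.
\end{itemize}

We prepare the proof with four lemmas, in which $g$ and $\ell$ are fixed. Let $\nu$ be the law of $Y$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\nu)$. Put $\sigma^2(x)=\sum_g\|g_x\|^2$, so that $\EE[\sigma(X)^p]\le C$. Define
\[
\cC u=\EE[\langle u,g_X\rangle g_X],\qquad a=\frac{p-2}{200},\qquad w_j(x)=\big\langle g_x,(I+2^{aj}\cC)^{-1}g_x\big\rangle.
\]
The operator $\cC$ is positive semi-definite and has finite trace. The first two lemmas describe the quality of the control variate.

\begin{lemma}\label{lem:cv}
Fix $x$ with $\|g_x\|<\infty$, and take expectations over the pool. Then $\bar r=\EE[r]$ satisfies $\|\bar r\|\le\|g_x\|$, and
\[
\EE\big[\|r-\bar r\|^2\big]\le3k^{-1/2}\|g_x\|^2,\qquad
\EE\Big[\sup_y|h(y)|^2\Big]\le3k^{1/2}\|g_x\|^2,
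\]
\[
\EE\big[\|r\|^2\big]\le w_j(x)+C2^{-aj}\|g_x\|^2.
\]
\end{lemma}

\begin{proof}
Define $\tilde\cC$ like $\cC$, with $\tilde g$ in place of $g$. Since $\eta B^2\le1$, we have $0\le\eta\tilde\cC\le I$. Let $r_i=g_x-h_i$. Because $X_i$ and $Y_i$ are independent of each other and of the earlier steps, the conditional mean of $c_i\tilde g(X_i,\cdot)$ given those steps is $\eta\tilde\cC r_{i-1}$. Thus
\[
r_i=(I-\eta\tilde\cC)r_{i-1}-\xi_i,
\]
where the $\xi_i$ are martingale differences with
\[
\EE[\|\xi_i\|^2]\le B^2\,\EE[c_i^2]\le\eta^2B^4\,\EE[\|r_{i-1}\|^2]=k^{-3/2}\,\EE[\|r_{i-1}\|^2].
\]
It follows that $\EE[\|r_i\|^2]\le(1+k^{-3/2})^k\|g_x\|^2\le3\|g_x\|^2$ for $i\le k$. Solving the recursion gives
\[
\bar r=(I-\eta\tilde\cC)^kg_x,\qquad r-\bar r=-\sum_{i=1}^k(I-\eta\tilde\cC)^{k-i}\xi_i.
\]
The terms of the sum are orthogonal, so the bounds on $\bar r$ and $r-\bar r$ follow. The bound on $h$ follows from $\sup|h|^2\le kB^2\sum_ic_i^2$.

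Next put $s=2^{aj}$, so that $s\le2^{j/48}\le B=k\eta$. For $0\le\eta\lambda\le1$ we have $(1-\eta\lambda)^{2k}\le\exp(-s\lambda)\le(1+s\lambda)^{-1}$. Together with the resolvent identity this gives
\[
\|\bar r\|^2\le\big\langle g_x,(I+s\tilde\cC)^{-1}g_x\big\rangle\le w_j(x)+s\,\|\cC-\tilde\cC\|_{\mathrm{op}}\|g_x\|^2.
\]
Moreover,
\[
\|\cC-\tilde\cC\|_{\mathrm{op}}\le2\,\EE[g^2]^{1/2}\,\EE\big[g^2\one\{|g|>B\}\big]^{1/2}\le CB^{-(p-2)/2}\le C2^{-2aj}.
\]
The last claim now follows from $\EE[\|r\|^2]=\|\bar r\|^2+\EE[\|r-\bar r\|^2]$ and $k^{-1/2}\le2^{-aj}$.
\end{proof}

\begin{lemma}\label{lem:rank}
The function $W_j(x)=w_j(x)\one\{\Gamma(x)\le2^{-aj/2}\}$ is non-increasing in $j$, and
$\EE[W_j(X)]\le2^{-aj/2}+\tau_{\lfloor aj/2\rfloor}$.
\end{lemma}

\begin{proof}
Both factors are non-negative and non-increasing in $j$. Let $A$ be the event $\{\Gamma(X)\le2^{-aj/2}\}$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\cC_Au=\EE[\one_A\langle u,g_X\rangle g_X]$. We have $\cC_A\le\cC$, and inversion reverses the order of positive definite operators. With $s=2^{aj}$ and $N=2^{\lfloor aj/2\rfloor}$ we therefore get
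\[
\EE[W_j(X)]\le\operatorname{tr}\big((I+s\cC_A)^{-1}\cC_A\big)=\sum_i\frac{\lambda_i}{1+s\lambda_i}\le\frac Ns+\sum_{i>N}\lambda_i.
\]
By the Schmidt--Eckart--Young theorem, the last sum is the least mean square error with which $g\one_A$ can be approximated by a function of rank at most $N$. Multiplication by $\one_A$ does not increase rank, so this error is at most $\tau_{\lfloor aj/2\rfloor}$.
\end{proof}

From now on the rules are evaluated at a sample $X$ independent of the pools, and we omit the argument $X$. All the quantities in steps 1--4 are regarded as defined, whether or not they are computed. We write $\delta_\ell$ for any quantity bounded by $C2^{-cb}$. This class contains the negative powers of $k$, and is closed under taking positive powers and multiplying by powers of $j$. Each value of $j$ occurs on at most two levels, so $\sum_\ell\delta_\ell\le C$ uniformly in $L$.

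Let $e=\max_g|\hat\Delta_0-\Delta|$ be the largest screening error, and let $\zeta$ be the reference average of $h$ minus $\int h\,d\nu$. The next lemma shows that we may concentrate on the event
\[
\cE=\big\{e\le\theta/2,\ \ |\zeta|\le t/4,\ \ \|r\|^2\le v\big\}.
\]

\begin{lemma}\label{lem:bad}
We have
\[
2^\ell\,\EE\big[e^2\one\{e>\theta\}\big]+2^\ell\,\EE[\zeta^2]+\EE\big[(1+\sigma^2+\|r\|^2+v)\one_{\cE^c}\big]\le\delta_\ell.
\]
\end{lemma}

\begin{proof}
An average of $N$ independent copies of a centred variable $\xi$ has $p$th absolute moment at most $C_pN^{-p/2}\EE[|\xi|^p]$ \citep[Lemma~1]{gg19}. Applying this conditionally on $X$ gives $\EE[e^p]\le C(jt)^p$. Hence
\[
\PP(e>\theta/2)\le Cj^p2^{-pb},\qquad2^\ell\,\EE\big[e^2\one\{e>\theta\}\big]\le Cj^p2^{-(p-2)b}.
\]
Lemma~\ref{lem:cv} gives $\EE[\|r\|^2]+\EE[\|h\|^2]\le C$. Therefore $2^\ell\,\EE[\zeta^2]\le C/k$ and $\PP(|\zeta|>t/4)\le C/k$.

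Put $R=k^{3/8}$. If $\sup|h|\le R/2$, then $|r(y)|>R$ implies $|g_X(y)|>R/2$ and $|r(y)|\le2|g_X(y)|$. In that case
\[
\|r\|^2\le\int\min(r^2,R^2)\,d\nu+4\int g_X^2\one\{|g_X|>R/2\}\,d\nu.
\]
So $\|r\|^2>v$ requires one of three events.
\begin{itemize}
\item $\sup|h|>R/2$. By Lemma~\ref{lem:cv} this has probability at most $Ck^{-1/4}$.
\item The second term on the right exceeds $1/(2j^2)$. By Markov's inequality this has probability at most $Cj^2R^{2-p}$.
\item The average of $\min(r^2,R^2)$ over the variance group falls short of its integral by more than $1/(2j^2)$. Its conditional variance is at most $R^2\|r\|^2/k$, so this has probability at most $Cj^4k^{-1/4}$.
\end{itemize}
Thus $\PP(\cE^c)\le\delta_\ell$, and H\"older's inequality gives $\EE[\sigma^2\one_{\cE^c}]\le\delta_\ell$. Since $\|r\|^2\le2\sigma^2+2\|r-\bar r\|^2$, Lemma~\ref{lem:cv} then gives $\EE[\|r\|^2\one_{\cE^c}]\le\delta_\ell$.

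Finally, the event $\mathcal B=\{e>\theta/2\}\cup\{|\zeta|>t/4\}\subset\cE^c$ does not involve the variance group, and $v<\|r\|^2$ on $\cE^c\setminus\mathcal B$. Averaging over that group, we obtain
\[
\EE[v\one_{\cE^c}]\le\EE\big[(1+\|r\|^2)\one_{\mathcal B}\big]+\EE\big[\|r\|^2\one_{\cE^c}\big]\le\delta_\ell.\qedhere
\]
\end{proof}

The last lemma concerns step 4. Let $\cH$ be generated by $X$ and all of the pool except the test blocks, so that $\cE\in\cH$. We call an estimate $z$ \emph{wrong} if $\one\{z>t\}\ne\one\{\Delta>t\}$. If no median is wrong, step 4 returns $\one\{\Delta>t\}$.

\begin{lemma}\label{lem:test}
Suppose that $\Delta\notin(t/2,2t)$ and $|\zeta|\le\frac14\max(t,|\Delta|)$, and put
\[
q=\frac{\|r\|^2}{8v}\,\frac{t^2}{\max(t,|\Delta|)^2}.
\]
Then $\PP(M_i\text{ is wrong}\,|\,\cH)\le4^iq^{i+1}$. If $q\le1/8$, these probabilities sum to at most $8q^2$. For any $q$, the conditional probability that some median is wrong is at most $8q$.
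\end{lemma}

\begin{proof}
Given $\cH$, the estimates $\hat\Delta_1,\hat\Delta_2,\dots$ are independent, with mean $\Delta+\zeta$ and variance at most $t^2\|r\|^2/(128v)$. We have $|\Delta-t|\ge\frac12\max(t,|\Delta|)$. Their mean is therefore on the same side of $t$ as $\Delta$, at a distance of at least $\frac14\max(t,|\Delta|)$ from $t$. By Chebyshev's inequality each is wrong with probability at most $q$.

A wrong $M_i$ needs $i+1$ wrong estimates among $2i+1$, and $\binom{2i+1}{i+1}\le4^i$. For $q\le1/8$ we have $\sum_{i\ge1}4^iq^{i+1}\le8q^2\le8q$. For $q>1/8$ the last claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $g$ put $\Phi_\ell=\min(\Delta^2/t_\ell^2,\,t_\ell^2/\Delta^2)$, with $\Phi_\ell=0$ if $\Delta=0$. Summing two geometric series shows that $\sum_\ell\Phi_\ell\le4$, whatever the value of $\Delta$.

\medskip\noindent
\emph{Bias.} Let $R_g=|\Delta|\,\one\{V\ne\one\{\Delta>0\}\}$ be the loss from following the verdict for $g$. After each comparison, the value $F_d$ of the incumbent is at least the larger of the two values compared, minus $R_g$. By induction,
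\[
0\le P-P_\ell\le\sum_gR_g.
\]
If $|\Delta|<2t$, then $R_g^2\le\Delta^2\le16t^2\Phi_\ell$. If $|\Delta|\ge2t$, then $\one\{\Delta>0\}=\one\{\Delta>t\}$, and there are four cases, each determined by $\cH$.
\begin{itemize}
\item Step 1 gives the verdict. A mistake forces $e\ge\theta+|\Delta|$, so $R_g^2\le e^2\one\{e>\theta\}$.
\item Step 4 gives the verdict and $|\zeta|>|\Delta|/4$. Then $R_g^2\le16\zeta^2$.
\item Step 4 gives the verdict, $|\zeta|\le|\Delta|/4$ and $\|r\|^2\le v$. By Lemma~\ref{lem:test}, $\EE[R_g^2\,|\,\cH]\le8q^2\Delta^2\le t^2\Phi_\ell$.
\item Step 4 gives the verdict, $|\zeta|\le|\Delta|/4$ and $\|r\|^2>v$. By Lemma~\ref{lem:test} and $v\ge j^{-2}$, $\EE[R_g^2\,|\,\cH]\le8q\Delta^2\le t^2j^2\|r\|^2\one_{\cE^c}$.
\end{itemize}
Lemma~\ref{lem:bad} now gives $2^\ell\,\EE[R_g^2]\le16\,\EE[\Phi_\ell]+\delta_\ell$. Summing over $g$ and $\ell$, we obtain
\begin{equation}\label{eq:regret}
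\sum_{\ell=0}^L2^\ell\,\EE\big[(P-P_\ell)^2\big]\le C,
\end{equation}
which contains the first assertion.

\medskip\noindent
\emph{Variance.} We claim that for each $g$
\begin{equation}\label{eq:verdict}
\PP\big(V\ne\one\{\Delta>t\}\,\big|\,\cH\big)\le\one_{\cE^c}+2^{-b}+4\Phi_\ell.
\end{equation}
The right-hand side is at least $1$ unless $\cE$ holds and $\Delta\notin(t/2,2t)$, so assume both. If step 1 gives the verdict, then $\Delta$ has the sign of $\hat\Delta_0$ and $|\Delta|>\theta/2\ge t$, so $V=\one\{\Delta>t\}$. Otherwise Lemma~\ref{lem:test} applies with $q\le1/8$. For $\Delta\le t/2$, the verdict $1$ requires $M_b$ to be wrong, which has probability at most $2^{-b}$. For $\Delta\ge2t$, the verdict $0$ has probability at most $8q^2\le\Phi_\ell$. This proves \eqref{eq:verdict}.

If $d_\ell\ne d_{\ell-1}$, then $V_\ell\ne V_{\ell-1}$ for some $g$. For that $g$, either the event in \eqref{eq:verdict} occurs on one of the two levels, or $t_\ell<\Delta\le t_{\ell-1}$. The latter holds for at most one $\ell$. Using Lemma~\ref{lem:bad}, we get
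\[
\sum_{\ell=1}^L\EE\big[\sigma^2\one\{d_\ell\ne d_{\ell-1}\}\big]
\le\sum_g\Big(\EE[\sigma^2]+2\sum_{\ell=0}^L\big(\delta_\ell+4\,\EE[\sigma^2\Phi_\ell]\big)\Big)\le C.
\]
For $\ell\ge1$, the definition of $Z_\ell$ gives
\[
\EE[Z_\ell^2\,|\,X,\mathcal P]\le(P_\ell-P_{\ell-1})^2+2^{-\ell}\sigma^2\one\{d_\ell\ne d_{\ell-1}\}.
\]
Together with \eqref{eq:regret} and $\EE[Z_0^2]\le C$, this proves the second assertion.

\medskip\noindent
\emph{Cost.} The argument just given, with $1$ in place of $\sigma^2$, shows that $\sum_\ell\PP(d_\ell\ne d_{\ell-1})\le C$. So the fresh inner samples contribute at most $C$ to $\sum_\ell2^{-\ell}C_\ell$. It remains to count the evaluations of the rules. The rule $d_\ell$ is used in $Z_\ell$ and $Z_{\ell+1}$, and one evaluation costs at most
\[
C\Big(2^\ell j^{-2}+2^{j/2}+2^\ell\sum_gvm\Big),
\]
where $m\le3b$ is the number of blocks actually used for $g$. Since $j\le\ell+1$, the first two terms also contribute at most $C$. We must therefore bound $\sum_\ell\EE[vm]$ for each $g$. The levels with $j<10$ number at most $18$, and $vm\le C$ on each, so assume $j\ge10$.

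Suppose that $\cE$ holds and $m>0$. Then $|\hat\Delta_0|\le\theta$, so $|\Delta|\le2\theta$. Also, no optimal decision has beaten all the others by more than $\theta$ at screening, so
\[
\Gamma\le\theta+e\le2\theta\le2^{b+(3-j)/2}\le2^{-aj/2}.
\]
If moreover $\Delta\le t/2$, then blocks $2i+2$ and $2i+3$ are used only when $M_i$ is wrong, and Lemma~\ref{lem:test} gives $\EE[m\,|\,\cH]\le3+16q^2\le4$. Hence, with $U_\ell=\{t/2<\Delta\le2\theta\}$,
\[
\EE[vm]\le3b\,\EE[v\one_{\cE^c}]+\EE\Big[v\,\one\{\Gamma\le2^{-aj/2}\}\,(4+3b\one_{U_\ell})\Big].
\]
In the last expectation, the factors other than $v$ depend only on $X$. Lemma~\ref{lem:cv} gives $\EE[v\,|\,X]\le j^{-2}+w_j+C2^{-aj}\sigma^2$. Therefore
\begin{equation}\label{eq:vm}
\EE[vm]\le\delta_\ell+7bj^{-2}+\EE\big[W_j\,(4+3b\one_{U_\ell})\big].
\end{equation}
The first two terms have a bounded sum over $\ell$.

Put $W=\sum_{1\le j\le1+L/2}W_j$, so that $\sum_\ell W_{j_\ell}\le2W$. By monotonicity $W_j\le W/j$, and since $j\ge b^3/8$ we get $bW_j\le8W/b^2$. On $U_\ell$, the number $\ell_*=-2\log_2\Delta$ satisfies $-2<\ell-\ell_*\le2b+2$, so $1+|\ell-\ell_*|\le5b$. Thus, whenever $\Delta>0$,
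\[
\sum_\ell b_\ell W_{j_\ell}\one_{U_\ell}\le200\,W\sum_{\ell\in\mathbb Z}(1+|\ell-\ell_*|)^{-2}\le CW,
\]
and the left-hand side vanishes when $\Delta\le0$. Summing \eqref{eq:vm} gives $\sum_\ell\EE[vm]\le C(1+\EE[W])$. Each integer equals $\lfloor aj/2\rfloor$ for at most $1+2/a$ values of $j$, so Lemma~\ref{lem:rank} gives $\EE[W]\le C(1+\sum_{j\le L/2}\tau_j)$. This proves the third assertion.

\medskip\noindent
\emph{Complexity.} By \eqref{eq:mse}, $\hat Z$ has mean square error at most $C2^{-L}$, and so does $\max_d\bar f_d$ as an estimator of $\max_d\EE[f_d]$. It suffices to take $L=2\log_2(1/\eps)+O(1)$. The pools and the $\bar f_d$ cost $O(2^L)$, and $\tau_j\le C$, so the total expected cost is at most $C$ times \eqref{eq:cost}. Finally, functions of finite rank are dense in $L^2$ of a product measure. Hence $\tau_j\to0$ for every model, and the sum in \eqref{eq:cost} is $o(|\log\eps|)$.
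\end{proof}

\section{A matching lower bound}\label{sec:lower}

Let $1\ge\omega_0\ge\omega_1\ge\dots\ge0$. Denote by $\mathcal F(\omega)$ the class of two-decision models with $X$ and $Y$ uniform on $[0,1]$, $f_1=0$, $|f_2|\le1$, and $\tau_j\le\omega_j$ for all $j$. An algorithm may know $\omega$, use random numbers, evaluate $f_2$ at arbitrary adaptively chosen points, and stop adaptively. Only the evaluations are counted.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. If $\eps\le10^{-6}$ and an algorithm estimates EVPPI with root-mean-square error at most $\eps$ throughout $\mathcal F(\omega)$, then for some model in $\mathcal F(\omega)$ its expected cost is at least
\[
c\,\eps^{-2}\Big(1+\sum_{j\le\log_2(1/\eps)}\omega_j\Big).
\]
In particular, in view of Theorem~\ref{thm:main}, the cost $O(\eps^{-2})$ is attainable on $\mathcal F(\omega)$ if and only if $\sum_j\omega_j<\infty$.
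\end{theorem}

\noindent
\emph{Comment: mixtures of signed drifts on many scales are used in the lower bounds of \citet{d26a,d26b} and \citet{n27}. Lemma~\ref{lem:kl} is a version of Lemma~2 in the last of these papers, with a proof included for completeness. The reduction to a single sequence follows \citet{lv21}. What we add is the construction which realises an arbitrary $\omega$.}

\medskip
Fix $m\ge1$ and consider sequences $\xi_1,\xi_2,\dots$ of $4^{m+1}$ signs. Under $Q_0$ the signs are independent and fair. Under $Q_l$, for $1\le l\le m$, a mean $\pm2^{-l}$ is chosen by a fair coin, and the signs are then independent with that mean. For $0<\kappa\le2^{-m-2}$ put
\[
Q=\frac12Q_0+\frac1{2m}\sum_{l=1}^mQ_l,\qquad Q'=Q+\frac\kappa{2\sqrt m}\sum_{l=1}^m2^l(Q_l-Q_0).
\]
Then $Q'$ is again a mixture of $Q_0,\dots,Q_m$, and it gives weight at least $1/4$ to $Q_0$. A superscript $T$ denotes the law of the sequence stopped at time $T$, and $\KL$ denotes relative entropy.

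\begin{lemma}\label{lem:kl}
For every stopping time $T\le4^{m+1}$, we have $\KL(Q^T\,\|\,Q'^T)\le216\,\kappa^2\,\EE_Q[T]$.
\end{lemma}

\begin{proof}
Write $q,q',q_l$ for the mass functions of the stopped sequence, and let $\Hel_l^2(T)=\sum(\sqrt{q_l}-\sqrt{q_0})^2$, the sum being over stopped sequences. Since $q'\ge\frac1{4m}\sum_l(q_l+q_0)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:chi}
\KL(Q^T\|Q'^T)\le\sum\frac{(q-q')^2}{q'}\le\kappa^2\sum_l4^l\sum\frac{(q_l-q_0)^2}{q_l+q_0}\le2\kappa^2\sum_l4^l\,\Hel_l^2(T).
\end{equation}

Fix $l$, and put $\mu=2^{-l}$, $S_n=\xi_1+\dots+\xi_n$ and $\Sigma_n=\sum_{i<n}S_i^2$. Under $Q_l$ the conditional mean of $\xi_{n+1}$ is $z=\mu\tanh(S_n\operatorname{artanh}\mu)$, and $|z|\le\min(\frac12,\frac43\mu^2|S_n|)$. The conditional relative entropy of a fair sign with respect to this one is $-\frac12\log(1-z^2)\le2\mu^4S_n^2$.

Let $T'$ be the smaller of $T$ and the first $n$ with $\mu^4\Sigma_{n+1}>1$. This is a stopping time, and $\mu^4\Sigma_{T'}\le\min(1,\mu^4\Sigma_T)$. With $\beta_l=\EE_{Q_0}[\min(1,\mu^4\Sigma_T)]$, the chain rule gives
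\[
\Hel_l^2(T')\le\KL(Q_0^{T'}\|Q_l^{T'})\le2\beta_l.
\]
The event $A=\{T'<T\}$ is determined at time $T'$, and it implies $\mu^4\Sigma_T>1$. Hence $Q_0(A)\le\beta_l$ and $Q_l(A)\le2Q_0(A)+2\Hel_l^2(T')\le6\beta_l$. Outside $A$ the two stopped sequences coincide, so
\[
\Hel_l^2(T)\le\Hel_l^2(T')+Q_0(A)+Q_l(A)\le9\beta_l.
\]
Summing two geometric series gives $\sum_l4^l\min(1,16^{-l}\Sigma_T)\le3\sqrt{\Sigma_T}$. The Cauchy--Schwarz inequality, Doob's inequality and $\EE_{Q_0}[S_T^2]=\EE_{Q_0}[T]$ give
\[
\EE_{Q_0}\big[\sqrt{\Sigma_T}\big]\le\EE_{Q_0}\Big[\sqrt T\max_{n\le T}|S_n|\Big]\le2\,\EE_{Q_0}[T]\le4\,\EE_Q[T].
\]
Substituting these bounds in \eqref{eq:chi} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $J=\lfloor\frac12\log_2(1/\eps)\rfloor$ and $H=\sum_{m=1}^J\omega_{2m+1}$. By monotonicity $\sum_{j\le\log_2(1/\eps)}\omega_j\le3+2H$, so it suffices to prove a lower bound of order $\eps^{-2}\max(1,H)$. We first assume that $H\ge1$, and construct two random models.

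\medskip\noindent
\emph{Construction.} Let $u_m=\omega_{2m+1}-\omega_{2m+3}$ for $1\le m<J$, and $u_J=\omega_{2J+1}$. Then $\sum_mu_m\le1$ and $\sum_mmu_m=H$, so $H'=\sum_{m\ge H/2}mu_m\ge H/2$. For $H/2\le m\le J$ put
\[
\pi_m=\frac{mu_m}{H'},\qquad s_m=\sqrt{\frac H{2m}}.
\]
Thus $\sum_m\pi_m=1$, $s_m\le1$ and $\pi_ms_m^2\le u_m$.

Divide the $x$-axis into intervals of lengths $\pi_m$, and divide the interval of length $\pi_m$ into $M=\lceil\eps^{-2}\rceil$ equal parts. These define the \emph{strips} of type $m$ in the unit square. Cut each such strip into $4^{m+1}$ equal cells in the $y$-direction, and let $f_2=s_m\xi_i$ on its $i$th cell. Different strips have independent sign sequences. In the first random model these have the laws $Q$, and in the second the laws $Q'$, with $\kappa=200\,\eps/\sqrt H$. This value is allowed, since $\kappa2^J\le200\sqrt\eps\le1/4$.

Every realisation belongs to $\mathcal F(\omega)$. To see this, let $G=f_2$ on the strips with $4^{m+1}\le2^j$, and $G=0$ elsewhere. Then $G$ is constant in $y$ on each of $2^j$ dyadic intervals, so its rank is at most $2^j$. Its mean square error is at most $\sum_{m:\,2m+1\ge j}u_m\le\omega_j$.

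\medskip\noindent
\emph{Separation.} For these models $\mathrm{EVPPI}=\frac12\int|F_2|\,dx-\frac12|\int F_2\,dx|$. Both integrals are weighted averages of independent variables bounded by $1$, with weights at most $1/M$, and the second has mean zero. So EVPPI lies within $\eps$, in root mean square, of the mean of $\frac12\int|F_2|\,dx$. Denote this mean by $A$ for the first random model and by $A'$ for the second.

The average $\bar\xi$ of the signs in a strip of type $m$ satisfies $\EE_{Q_l}|\bar\xi|\ge2^{-l}$ and $\EE_{Q_0}|\bar\xi|\le2^{-m-1}\le2^{-l}/2$. Therefore
\[
A'-A\ge\frac12\sum_m\pi_ms_m\,\frac\kappa{2\sqrt m}\cdot\frac m2=\frac\kappa8\sqrt{\frac H2}\ge16\eps.
\]
The output of the algorithm is within $2\eps$ of $A$, respectively $A'$, in root mean square. Comparing it with $(A+A')/2$ identifies the random model with both error probabilities at most $1/16$. By Pinsker's inequality, the relative entropy $\mathcal K$ between the two laws of the algorithm's random numbers and observations is at least $2(7/8)^2>1$.

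\medskip\noindent
\emph{Information.} The laws $Q$ and $Q'$ are exchangeable. The law of the observations is therefore unchanged if the $n$th distinct cell inspected in a strip is made to reveal $\xi_n$. Let $T$ be the number of cells inspected in a given strip. The log-likelihood ratio is the sum over the strips of $\log\big(q(\xi_1,\dots,\xi_T)/q'(\xi_1,\dots,\xi_T)\big)$. Conditionally on the other strips and on the algorithm's random numbers, $T$ is a stopping time. Applying Lemma~\ref{lem:kl} strip by strip gives
\[
1<\mathcal K\le216\,\kappa^2\,\EE[\text{number of evaluations}],
\]
where the expectation refers to the first random model. Some realisation thus has expected cost at least $1/(216\kappa^2)$, which is a constant times $H\eps^{-2}$.

If $H<1$, use instead $M$ equal strips with a single cell each. Let $f_2$ take independent values on them, equal to $0$ with probability $1/2$ in the first model and $1/2-32\eps$ in the second, and otherwise a fair sign. Every realisation has rank at most one, so it lies in $\mathcal F(\omega)$. Now $A'-A=16\eps$, so again $\mathcal K>1$. Each evaluation contributes $O(\eps^2)$ to $\mathcal K$, which gives a lower bound of order $\eps^{-2}$.
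\end{proof}

For example, if $\omega_j=(1+j)^{-\alpha}$ then the optimal cost has order $\eps^{-2}$ for $\alpha>1$, order $\eps^{-2}\log|\log\eps|$ for $\alpha=1$, and order $\eps^{-2}|\log\eps|^{1-\alpha}$ for $0\le\alpha<1$. The case $\alpha=0$ corresponds to the known logarithmic cost of a kink.

\section{Examples}\label{sec:examples}

\subsection{Sufficient conditions}

\begin{proposition}\label{prop:suff}
Under Assumption~\ref{as:1}, each of the following implies Assumption~\ref{as:2}, and hence an expected cost of $O(\eps^{-2})$.
\begin{itemize}
\item[i)] $\PP(\Gamma(X)\le u)=O(|\log u|^{-\alpha})$ as $u\to0$, for some $\alpha>p/(p-2)$.
\item[ii)] For each $g$, the decreasingly ordered eigenvalues $\lambda_i$ of $\cC$ satisfy $\sum_i\lambda_i\log i<\infty$.
\item[iii)] $X$ takes values in $\RR^s$, and there are $\alpha,\beta,K>0$ such that $\EE[|X|^\alpha]<\infty$ and, for all $d,x,x'$,
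\[
\|f_d(x,\cdot)-f_d(x',\cdot)\|\le K(1+|x|+|x'|)^\beta|x-x'|^\alpha.
\]
\item[iv)] $X$ is uniform on $[0,1]^s$ and $\sum_{i\ge0}\Omega(2^{-i})<\infty$, where
\[
\Omega(u)=\max_g\sup_{|z|_\infty\le u}\EE\big[(g(X+z,Y)-g(X,Y))^2\,\one\{X+z\in[0,1]^s\}\big].
\]
\end{itemize}
In iii) and iv) the roles of $X$ and $Y$ may be exchanged.
\end{proposition}

\begin{proof}
For i), take $G=0$. H\"older's inequality gives $\tau_j\le C\,\PP(\Gamma\le2^{-j})^{1-2/p}$, which is summable. In the other cases we drop the indicator from \eqref{eq:tau}, after which the bound is symmetric in $X$ and $Y$.

For ii), the best error of rank $2^j$ is $\sum_{i>2^j}\lambda_i$, and the sum of this over $j$ is $\sum_i\lambda_i\lceil\log_2i\rceil$.

For iii), let $R\ge1$ and divide $[-R,R]^s$ into at most $2^j$ cubes of side $O(R2^{-j/s})$. Define $G$ by freezing $x$ at one point of each cube, with $G=0$ outside $[-R,R]^s$. Then
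\[
\tau_j=O\big(R^{2\alpha+2\beta}2^{-2\alpha j/s}+R^{-\alpha(1-2/p)}\big),
\]
which decays geometrically if $R=2^{cj}$ with $c>0$ small enough.

For iv), let $G$ be the average of $g$ in $x$ over each of the $2^{si}$ dyadic cubes of side $2^{-i}$. A variance is half the mean square difference of two independent copies, so $\tau_{si}\le2^{s-1}\Omega(2^{-i})$. By monotonicity, $\sum_j\tau_j\le s\sum_i\tau_{si}$.
\end{proof}

Condition i) covers the setting of \citet{gg19}. Let $\varrho$ be the distance from $X$ to the set of ties. Their Assumptions 2 and 3 state that $\PP(\varrho\le u)\le c_0u$ for $0<u<1$, and that $\Gamma>\min(c_1,c_2\varrho)$ off that set. Hence $\PP(\Gamma\le u)\le c_0u/c_2$ for small $u$.

Conditions ii)--iv) place no restriction on ties. Condition ii) asks for just one logarithm more than $\sum_i\lambda_i<\infty$, which is square integrability. Condition iv) allows discontinuous payoffs, and holds under fractional Sobolev regularity of any positive order. In iii) and iv) no regularity is required in the other input, which may be infinite-dimensional.

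\subsection{Simple test cases and a medical decision model}

The three simple test cases of \citet{gg19} have standard normal inputs, $f_1=0$ and $f_2=\psi(X)+Y$, where $\psi(x)$ is $x$, $x^3$ or $\operatorname{sign}(x)\max(|x|-1,0)$. Only the first satisfies their assumptions. All three have rank two, so Theorem~\ref{thm:main} gives the cost $O(\eps^{-2})$ for each.

In the third case the antithetic estimator cannot achieve this. Its corrections are non-negative, and given $|X|\le1$ the correction on level $\ell$ is distributed as $2^{-\ell/2}$ times a fixed non-constant variable. Its variances therefore satisfy $V_\ell\ge c2^{-\ell}$, and its bias is at least $c2^{-L/2}$. For any choice of sample sizes achieving error $\eps$, the Cauchy--Schwarz inequality shows that its cost is at least
\[
\eps^{-2}\Big(\sum_{\ell=1}^L\sqrt{2^\ell V_\ell}\Big)^2\ge c\,\eps^{-2}|\log\eps|^2
\]
for small $\eps$.

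In the BKOC medical model tested in the same paper, the payoffs are polynomials in 19 jointly normal parameters. Whichever subset is chosen as $X$, the remaining parameters can be written as an affine function of $X$ plus an independent normal vector $Y$. The payoffs are polynomials in $(X,Y)$, so they have finite rank. The cost $O(\eps^{-2})$ thus holds for every subset, with no need to examine the set of ties.

\section{Conclusions}

We have shown that EVPPI can be estimated at the ordinary Monte Carlo cost $O(\eps^{-2})$ under one moment of order $p>2$ and the summability of the errors $\tau_j$. This extends the complexity theorem of \citet{gg19} to models in which ties may have positive probability. For each prescribed decay of the $\tau_j$, the same estimator attains the optimal worst-case cost up to a constant factor.

The results concern orders of complexity. The parameters were chosen to keep the proofs short, the constants are large, and the estimator has not been tested numerically. Three questions remain:
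\begin{itemize}
\item whether the bound \eqref{eq:cost} holds with second moments only;
\item whether a least-squares fit in step 2 gives a method which is competitive at practical accuracies;
\item whether a similar criterion governs repeatedly nested maxima, as in sequential decision problems.
\end{itemize}

\end{document}
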